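# The inverse Fermat-Weber problem in fixed dimension: exact solutions in linear time, approximate queries in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse Fermat-Weber problem asks for a cheapest change of the weights of $n$ points, within given bounds, that turns a prescribed point into a Euclidean 1-median. For a prescribed point that carries weight itself, Burkard, Galavii and Gassner solved the planar unit-cost problem to any fixed precision in polynomial time. We solve the problem exactly, for arbitrary nonnegative cost coefficients and in every fixed dimension $d$, with $O(n)$ real arithmetic operations, comparisons and square roots.

After almost linear preprocessing, every further prescribed point can be treated in time $\tilde O(n^{1-1/(d+1)})$, and for unit cost in time $\tilde O(n^{1-1/d})$. Here a normalized additive error $\varepsilon$ is allowed in the cost and in the median condition, and the time is polylogarithmic in $1/\varepsilon$. Some error is necessary: an exact answer can require $n-1$ square roots after any preprocessing.

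## 1 Inverse median problems

In an inverse location problem the site of a facility is known, and the data have to be adjusted at least cost so that this site is optimal. Burkard, Pleschiutschnig and Zhang [5] gave $O(n\log n)$ algorithms for the inverse 1-median problem with variable weights on trees and in the rectilinear plane. Galavii [7] reduced the time for trees to $O(n)$.

The planar Euclidean problem was studied by Burkard, Galavii and Gassner [4], who distinguish two cases. If the prescribed point $P_0$ is not a demand point, the problem is a linear program with bounded variables and two equations, a formulation they attribute to Plastria. It is therefore solvable in linear time by the method of Megiddo and Tamir [15]. For unit cost they give an $O(n\log n)$ greedy algorithm, and they show that it fails for general costs. If $P_0$ is a demand point, the problem is nonlinear. For this case they prove that the unit-cost problem is solvable to any fixed precision in polynomial time [4, Theorem 4.2].

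Later, Fathali [6] proposed an iterative row generation method that also applies to other norms. Variable coordinates were considered by Baroughi Bonab, Burkard and Alizadeh [3] and by Tour-Savadkoohi and Fathali [18]. Recently, Sabol and Yoshida [17] studied a tropical version. We know of no exact linear-time algorithm for the nonlinear case, and of no sublinear query algorithm for either case.

This paper provides both. Section 2 states the problem and its dual. In Section 3 we solve one instance exactly in linear time (Theorem 3.6). As in [15], we apply Megiddo's multidimensional search [14] to a Lagrangian dual. The additional difficulties are that our dual contains a Euclidean norm and need not attain its optimum. In Section 4 we preprocess the demand points and answer queries approximately in sublinear time (Theorem 4.6). For unit cost in the plane, the $n$ problems belonging to the $n$ demand points can then be solved approximately in $\tilde O(n^{4/3})$ expected time altogether. Subsection 4.3 shows that exact queries cannot be sublinear, and that smaller query exponents would carry over to halfspace range counting.

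Throughout, $d\ge2$ is fixed and constants may depend on it. Time means the number of operations on a real RAM with square roots. We make no claim about bit complexity.

## 2 The inverse Fermat-Weber problem and its dual

Let $P_0,P_1,\dots,P_n\in\mathbb R^d$ be distinct. Point $P_i$ has a weight $w_i$ and finite bounds $0\le\underline w_i\le w_i\le\overline w_i$. Raising or lowering this weight costs $c_i^+\ge0$ or $c_i^-\ge0$ per unit. We seek cheapest new weights $x_i\in[\underline w_i,\overline w_i]$ such that $P_0$ minimizes $P\mapsto\sum_{i=0}^n x_i\|P-P_i\|$. The case that $P_0$ is not a demand point is included by taking $\overline w_0=0$.

Put $u(Q,P)=(P-Q)/\|P-Q\|$ and $u_i=u(P_0,P_i)$. The following criterion is classical, see Kuhn [11]. It says that $0$ is a subgradient of the objective at $P_0$.

**Theorem 2.1.** *$P_0$ is a 1-median for the weights $x_i$ if and only if $\|\sum_{i=1}^n x_iu_i\|\le x_0$.*

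Thus lowering $w_0$ never helps. Put $b_0=\overline w_0-w_0$ and $c_0=c_0^+$. For $i=1,\dots,n$ we introduce two *moves*, each with a direction, a capacity and a price:

$$(v_i,b_i,c_i)=(u_i,\ \overline w_i-w_i,\ c_i^+),\qquad (v_{n+i},b_{n+i},c_{n+i})=(-u_i,\ w_i-\underline w_i,\ c_i^-).$$

A vector $y$ in the box $Y=\prod_{j=0}^{2n}[0,b_j]$ gives the weights $x_0=w_0+y_0$ and $x_i=w_i+y_i-y_{n+i}$, which obey the bounds. With

$$r=\sum_{i=1}^nw_iu_i,\qquad R(y)=r+\sum_{j=1}^{2n}y_jv_j,\qquad c(y)=\sum_{j=0}^{2n}c_jy_j,$$

the problem becomes

$$\mathrm{OPT}=\min\{c(y):\ y\in Y,\ \|R(y)\|\le w_0+y_0\}.\tag{1}$$

We set $\mathrm{OPT}=\infty$ if (1) is infeasible. The scales of weight and cost are

$$W=\sum_{i=0}^n\overline w_i,\qquad C=\sum_{j=0}^{2n}b_jc_j .$$

For $\lambda\in\mathbb R^d$ let

$$L(y,\lambda)=\langle R(y),\lambda\rangle+(w_0+y_0)\|\lambda\|-c(y),\qquad F(\lambda)=\max_{y\in Y}L(y,\lambda).$$

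Write $t^+=\max(t,0)$ and $\psi(t)=w_0t+b_0(t-c_0)^+$. Maximizing over each $y_j$ separately gives

$$F(\lambda)=\psi(\|\lambda\|)+\langle r,\lambda\rangle+\sum_{j=1}^{2n}b_j(\langle v_j,\lambda\rangle-c_j)^+.\tag{2}$$

Let $v_0=v_0(\lambda)$ be $\lambda/\|\lambda\|$ for $\lambda\neq0$, and $0$ for $\lambda=0$. The maximizers of $L(\cdot,\lambda)$ form a box $Y(\lambda)$. In it, $y_j=b_j$ if $\langle v_j,\lambda\rangle>c_j$, $y_j=0$ if $\langle v_j,\lambda\rangle<c_j$, and $y_j$ is free otherwise ($j=0,\dots,2n$).

For feasible $y$, the Cauchy-Schwarz inequality gives $L(y,\lambda)\ge-c(y)$. Hence

$$F(\lambda)\ge-\mathrm{OPT}\qquad\text{for all }\lambda.\tag{3}$$

## 3 The inverse Fermat-Weber problem for one prescribed point

We use two known results.

**(A)** A linear program with $m$ bounded variables and a fixed number of equations can be solved, or found infeasible, in $O(m)$ time [15].

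**(B)** For every $k$ there are constants $\alpha_k,\pi_k>0$ with the following property [14]. Let $m$ hyperplanes in $\mathbb R^k$ be given, together with an oracle that reports the position of an unknown point relative to any hyperplane. Then $\alpha_k$ oracle calls and $O(m)$ further deterministic operations determine its position relative to at least $\pi_km$ of the given hyperplanes.

A *zonotope with $m$ generators* is a set $\{g+\sum_{j=1}^mt_ja_j:0\le t_j\le\beta_j\}$. The set $R(Y)$ is an example. A function is *coercive* on an affine subspace if it tends to $+\infty$ there as $\|\lambda\|\to\infty$. The first lemma separates off the cases in which $F$ may have no minimizer.

**Lemma 3.1.** *Let $z^\circ$ be the point of $R(Y)$ nearest to the origin.*

1. *If $\|z^\circ\|>\overline w_0$, then (1) is infeasible.*
2. *If $\|z^\circ\|=\overline w_0$, then $y\in Y$ is feasible if and only if $y_0=b_0$ and $R(y)=z^\circ$.*
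3. *If $\|z^\circ\|<\overline w_0$, then $F$ is coercive.*

**Proof** A feasible $y$ satisfies $\|z^\circ\|\le\|R(y)\|\le w_0+y_0\le\overline w_0$. Since the nearest point is unique, this gives the first two claims. For the third, take $y\in Y$ with $R(y)=z^\circ$ and $y_0=b_0$. Then $F(\lambda)\ge L(y,\lambda)\ge(\overline w_0-\|z^\circ\|)\|\lambda\|-C$. □

### 3.1 An exact linear-time algorithm

We consider convex functions

$$G(\lambda)=\varphi(\|\lambda\|)+\langle g,\lambda\rangle+\sum_{j=1}^m\beta_j(\langle a_j,\lambda\rangle-\gamma_j)^+,\qquad\beta_j\ge0,\tag{4}$$

where $\varphi(t)=t^2/2$ or $\varphi=\psi$.

Suppose that $G$ is coercive on an affine subspace $A$, that $H$ is a hyperplane of $A$, and that a minimizer $\lambda_H$ of $G$ on $H$ is known. A *side test* either confirms that $\lambda_H$ minimizes $G$ on $A$, or names an open side of $H$ in $A$ that contains all minimizers on $A$.

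**Lemma 3.2.** *Fix one of the two functions $\varphi$, and suppose that side tests for all functions (4) take $O(m+1)$ time. Then any function (4) can be minimized in $O(m+1)$ time on any affine subspace $A$ on which it is coercive.*

**Proof** First let $m=0$. For $\varphi(t)=t^2/2$ the minimizer is the projection of $-g$ onto $A$.

For $\varphi=\psi$, let $\lambda^\circ$ be the point of $A$ nearest to the origin, and let $g'$ be the projection of $g$ onto the direction space of $A$. Put $\alpha=\|\lambda^\circ\|$ and $\gamma=\|g'\|$. If $\gamma=0$, then $\lambda^\circ$ is a minimizer. Otherwise $\lambda^\circ-sg'/\gamma$ is one, where $s\ge0$ minimizes $\psi(\sqrt{\alpha^2+s^2})-\gamma s$. It suffices to compare those of the numbers

$$0,\qquad\sqrt{c_0^2-\alpha^2},\qquad\frac{\gamma\alpha}{\sqrt{w_0^2-\gamma^2}},\qquad\frac{\gamma\alpha}{\sqrt{\overline w_0^{\,2}-\gamma^2}}$$

that are defined. Indeed, for $\alpha>0$ they include the endpoint, the breakpoint and all other stationary points. For $\alpha=0$ the function is piecewise linear, and its only possible breakpoint is $c_0$.

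For general $m$ we use induction on $k=\dim A$. The case $k=0$ is trivial. Delete the terms whose $a_j$ is orthogonal to $A$, since they are constant. Each remaining term defines a hyperplane $\langle a_j,\lambda\rangle=\gamma_j$ of $A$.

Apply (B) to these hyperplanes, with a minimizer as the unknown point. To answer a call for a hyperplane $H$, minimize $G$ on $H$ recursively and perform the side test. If it confirms a minimizer on $A$, stop.

Otherwise the answers define a relatively open set $O\subseteq A$ that contains the compact set $S$ of all minimizers. Every point of $O$ is consistent with the answers. Hence each of the at least $\pi_km$ located terms equals one known affine piece throughout $O$. Replace these terms by those pieces, and call the resulting convex function $G'$. Up to a constant, $G'$ has the form (4), and $G'=G$ on $O$.

The points of $S$ are local, hence global, minimizers of $G'$ on $A$. There are no others: a segment from $S$ to another minimizer would contain a point of $O\setminus S$ minimizing $G'$, and therefore $G$. So $G'$ has the nonempty compact set of minimizers $S$. Being convex, it is coercive on $A$, and we continue with $G'$.

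For $m\ge1$ the running time satisfies

$$T_k(m)\le\alpha_kT_{k-1}(m)+O(m)+T_k(\lfloor(1-\pi_k)m\rfloor),$$

which gives $T_k(m)=O(m+1)$. □

**Lemma 3.3.** *For a zonotope $Z$ with $m$ generators, the point nearest to the origin and a representation of it by the generators can be found in $O(m+1)$ time.*

**Proof** The function $G(\lambda)=\frac12\|\lambda\|^2+\max_{z\in Z}\langle z,\lambda\rangle$ is coercive and has the form (4). If $\lambda^*$ minimizes it, then $z=-\lambda^*$ lies in $Z$ and maximizes $\langle\cdot,\lambda^*\rangle$ there. Thus $\langle z'-z,z\rangle\ge0$ for all $z'\in Z$, so $z$ is the nearest point. A representation is found by (A).

It remains to supply the side test for $\varphi(t)=t^2/2$. The subdifferential of any such function (4) at $\lambda_H$ is a zonotope with at most $m$ generators. By (A) we decide whether it contains a vector orthogonal to $A$, that is, whether $\lambda_H$ is a minimizer on $A$.

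If not, (A) finds a subgradient $s$ orthogonal to $H$. One exists because $\lambda_H$ is a minimizer on $H$. Every minimizer $\lambda$ on $A$ satisfies $\langle s,\lambda-\lambda_H\rangle\le G(\lambda)-G(\lambda_H)<0$, which specifies the side. □

**Lemma 3.4.** *Side tests for $\varphi=\psi$ take $O(m+1)$ time.*

**Proof** Let $B$ be the unit ball. The subdifferential of $\psi(\|\cdot\|)$ is the segment $\partial\psi(\|\lambda\|)\,v_0(\lambda)$ at $\lambda\ne0$, and the ball $\psi'(0+)B$ at $0$. Hence $\partial G(\lambda_H)=Z+\rho B$, where $Z$ is a zonotope with at most $m+1$ generators and $\rho\ge0$.

Project $Z$ onto the direction space of $A$, and compute by Lemma 3.3 the point $z$ of the projection nearest to the origin. Then $\lambda_H$ is a minimizer on $A$ if and only if $\|z\|\le\rho$.

Otherwise the derivative of $G$ at $\lambda_H$ in direction $-z$ is $-\|z\|^2+\rho\|z\|<0$. The convex set $\{\lambda\in A:G(\lambda)<G(\lambda_H)\}$ misses $H$. It contains all minimizers, and also $\lambda_H-tz$ for small $t>0$. So $-z$ points to the required side. □

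**Lemma 3.5.** *From a minimizer $\lambda^*$ of $F$ one obtains an optimal solution of (1) in $O(n)$ time.*

**Proof** If $\lambda^*\ne0$, then by (2) the condition $0\in\partial F(\lambda^*)$ says that some $y\in Y(\lambda^*)$ satisfies

$$R(y)+(w_0+y_0)v_0(\lambda^*)=0.$$

We find such a $y$ by (A).

If $\lambda^*=0$, take the largest $y_0$ allowed in $Y(0)$, so that $w_0+y_0=\psi'(0+)$. By Lemma 3.3, choose the other components in $Y(0)$ so that $\|R(y)\|$ is least. Now $0\in\partial F(0)$ gives $\|R(y)\|\le w_0+y_0$.

In both cases $y$ is feasible and $F(\lambda^*)=L(y,\lambda^*)=-c(y)$. By (3), $y$ is optimal. □

**Algorithm 1** Exact solution of the inverse Fermat-Weber problem

1. Compute $z^\circ$ by Lemma 3.3.
2. If $\|z^\circ\|>\overline w_0$, report infeasibility.
3. If $\|z^\circ\|=\overline w_0$, use (A) to minimize $c(y)$ subject to $y\in Y$, $y_0=b_0$ and $R(y)=z^\circ$.
4. If $\|z^\circ\|<\overline w_0$, minimize $F$ by Lemmas 3.2 and 3.4, and apply Lemma 3.5.

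The five lemmas prove the following result.

**Theorem 3.6.** *In every fixed dimension and for arbitrary nonnegative cost coefficients, Algorithm 1 finds an exact optimal solution of the inverse Fermat-Weber problem, or detects infeasibility. It is deterministic and uses $O(n)$ arithmetic operations, comparisons and square roots, whether or not $P_0$ is a demand point.*

### 3.2 Numerical example

Consider the following planar instance.

| $i$ | $P_i$ | $w_i=\underline w_i$ | $\overline w_i$ | $c_i^+$ |
|---|---|---|---|---|
| 0 | $(0,0)$ | 1 | 11 | 2 |
| 1 | $(1,0)$ | 0 | 10 | 1 |
| 2 | $(0,1)$ | 0 | 2 | 1 |
| 3 | $(-3,-4)$ | 10 | 10 | 1 |

Here $R(Y)=[-6,4]\times[-8,-6]$, so $\|z^\circ\|=6<11$. With $\psi(t)=t+10(t-2)^+$ we have

$$F(\lambda)=\psi(\|\lambda\|)-6\lambda_1-8\lambda_2+10(\lambda_1-1)^++2(\lambda_2-1)^+.$$

- On the line $\lambda_2=1$ the minimizer is $(1,1)$. The shortest subgradient there is $(0,1/\sqrt2-6)$. Hence all minimizers have $\lambda_2>1$, and the last term becomes affine.
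- On the line $\lambda_1=1$ the minimizer is $(1,\sqrt3)$. The side test confirms that it is a global minimizer.

Lemma 3.5 gives $x_0=4\sqrt3$, $x_1=6-2\sqrt3$ and $x_2=2$, at cost $6+6\sqrt3\approx16.39$. The unit-cost rule of [4, Lemma 4.1] would raise $w_0$ to $\|r\|=10$, at cost $18$. So that rule does not extend to general costs.

## 4 The inverse Fermat-Weber problem for many prescribed points

Now the points $P_1,\dots,P_n$, $n\ge2$, are stored with their data, and a precision $0<\varepsilon\le1/2$ is given. A *query* consists of a point $P_0$ and numbers $w_0,\overline w_0,c_0$. If a stored point lies at $P_0$, the query replaces it. The quantities $W$, $C$ and $\mathrm{OPT}$ refer to the resulting instance.

*Unit cost* means that $c_i^\pm=1$ for all stored points; $c_0\ge0$ remains arbitrary. The symbol $\tilde O$ hides factors polynomial in $\log(n/\varepsilon)$, and $\delta>0$ is an arbitrary constant.

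**Definition 4.1.** *An $\varepsilon$-answer is either a correct statement that (1) is infeasible, or a vector $y\in Y$ with*

$$\|R(y)\|\le w_0+y_0+\varepsilon W,\qquad c(y)\le\mathrm{OPT}+\varepsilon C.$$

*In the second case the output consists of $c(y)$ and of $O(1)$ numbers from which any component of $y$ can be computed in $O(1)$ time.*

The returned weights obey their bounds exactly, and $P_0$ becomes an exact 1-median once $\varepsilon W$ is added to its weight.

We use three further results. In (C) and (D), a query asks for the total weight of the points in a range. Weights may be vectors, at an extra factor equal to their length.

**(C)** Any $s$ weighted points in $\mathbb R^D$, $D$ fixed, can be stored in $O(s)$ space and $O(s^{1+\delta})$ expected time so that a query takes $O(s^{1-1/D}\log^{O(1)}s)$ time. The ranges are sets defined by a bounded number of polynomial inequalities of bounded degree ([1]; see [13, Theorem 1.2]).

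**(D)** For $s$ weighted points in the plane and $s\le m\le s^2$, a query with an intersection of at most three halfplanes takes $\tilde O(s/\sqrt m)$ time after $\tilde O(s^{1+\delta}+m)$ preprocessing [12].

**(E)** A hyperplane through the centroid of a convex body leaves at most $2/3$ of its volume on either side [9].

### 4.1 Evaluating the dual in sublinear time

All directions $u_i$ change with $P_0$, so their sums cannot be stored directly. We separate the dependence on $P_0$ from the dependence on $P_i$ by polynomial expansions, which is the idea of the fast multipole method [8]. To obtain bounds independent of the ratios of distances, we group the points by ring separators, following Har-Peled and Mendel [10].

Let $k=\lceil\log_2n\rceil$ and $\tau=1/(4k)$. A *cluster* is a set of stored points with a centre $o$ and a type, inner or outer. It is *separated* from $Q$ if all its points $P$ differ from $Q$ and satisfy

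$$\|P-o\|\le(1-\tau)\|Q-o\|\quad\text{(inner type)},\qquad\|Q-o\|\le(1-\tau)\|P-o\|\quad\text{(outer type)}.$$

**Lemma 4.2.** *In $\tilde O(n)$ expected time one can construct clusters of total size $O(n\log n)$ with the following property. For any $Q$, the stored points can be partitioned in $O(\log n)$ time into $O(\log n)$ of these clusters, all separated from $Q$, and $O(1)$ single points.*

**Proof** Let $a$ be a constant such that a ball of radius $8$ can be covered by $a$ balls of radius $1$. We build a binary tree whose root holds all points. A node holding a set $S$ of $s$ points is a leaf if $s\le2a$.

Otherwise let $h=\lceil s/(2a)\rceil\ge2$. Choose $o\in S$ at random, and let $\rho>0$ be the least radius for which the closed ball $B(o,\rho)$ contains at least $h$ points of $S$. Repeat this until $B(o,2\rho)$ contains at most $s/2$ points.

To bound the number of trials, fix a smallest ball containing at least $h$ points of $S$, and let $\rho^*>0$ be its radius. With probability at least $1/(2a)$ it contains $o$, and then $\rho\le2\rho^*$. In that event $B(o,2\rho)$ is covered by $a$ balls of radius $\rho^*/2$. Each contains at most $h-1<s/(2a)$ points, so the trial succeeds. The expected number of trials is therefore constant.

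Divide $(\rho,2\rho]$ into $k$ equal intervals. One of them, $(\rho_1,\rho_2]$, contains $\|P-o\|$ for at most $s/(2k)$ points of $S$. Define an inner and an outer cluster with centre $o$:

$$I=\{P\in S:\|P-o\|\le\rho_1\},\qquad J=\{P\in S:\|P-o\|>\rho_2\}.$$

The children hold $S\setminus I$ and $S\setminus J$. Each has at most $(1-1/(2a))s$ points, so the depth is $O(k)$. Together they have at most $(1+1/(2k))s$ points, so every level has total size $O(n)$.

Given $Q$, descend from the root, and put $\bar\rho=(\rho_1+\rho_2)/2$ at each node. If $\|Q-o\|>\bar\rho$, select $I$ and go to $S\setminus I$. Otherwise select $J$ and go to $S\setminus J$. We have $\bar\rho-\rho_1=\rho_2-\bar\rho=\rho/(2k)$ and $\rho_2\le2\rho$. Hence $\rho_1/\bar\rho$ and $\bar\rho/\rho_2$ are at most $1-\tau$, and the selected cluster is separated from $Q$. The final leaf supplies the single points. □

From now on let $\eta=\varepsilon^2/(20\sqrt d)$.

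**Lemma 4.3.** *For each cluster there are vectors $f(P)\in\mathbb R^T$ and $d\times T$ matrices $E(Q)$, with $T=\tilde O(1)$, such that*

$$\|E(Q)f(P)-u(Q,P)\|\le\eta$$

*for every point $P$ of the cluster and every $Q$ from which it is separated. Each $f(P)$ and each $E(Q)$ is computable in $\tilde O(1)$ time.*

**Proof** Put $p=P-o$, $q=Q-o$, $\ell=\max(\|p\|,\|q\|)$ and $t=\|p-q\|^2/(4\ell^2)$. Separation gives $\tau^2/4\le t\le1$. By the binomial series,

$$u(Q,P)=\frac{p-q}{2\ell}\,t^{-1/2}=\frac{p-q}{2\ell}\sum_{\nu\ge0}\binom{2\nu}{\nu}4^{-\nu}(1-t)^\nu .$$

The coefficients lie in $(0,1]$, and $\|p-q\|\le2\ell$. Keeping the first $N$ terms thus causes an error of at most

$$(1-t)^N/t\le4\tau^{-2}\exp(-N\tau^2/4).$$

This is at most $\eta$ for some $N=\tilde O(1)$.

For an inner cluster $\ell=\|q\|$. The truncated series is then a vector polynomial in $p$ of degree less than $2N$, with coefficients depending only on $q$. Let $f(P)$ list its $O(N^d)$ monomials, and let $E(Q)$ hold the coefficients.

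For an outer cluster $\ell=\|p\|$, and we obtain a vector polynomial in $q$ with coefficients depending only on $p$. Now $f(P)$ lists the coefficients, and $E(Q)$ is formed from the monomials. □

For $\lambda\in\mathbb R^d$ define $y(\lambda)\in Y(\lambda)$ by $y_j(\lambda)=b_j$ if $\langle v_j,\lambda\rangle\ge c_j$, and $y_j(\lambda)=0$ otherwise. Put

$$g(\lambda)=R(y(\lambda))+(w_0+y_0(\lambda))\,v_0(\lambda),\qquad\kappa(\lambda)=c(y(\lambda)).$$

Then

$$F(\lambda)=\langle g(\lambda),\lambda\rangle-\kappa(\lambda),\qquad\|g(\lambda)\|\le W.\tag{5}$$

**Lemma 4.4.** *Let $D=d+1$ in general and $D=d$ for unit cost. After $\tilde O(n^{1+\delta})$ expected preprocessing, using $\tilde O(n)$ storage, the following takes $\tilde O(n^{1-1/D})$ time: given a query and $\lambda$, compute $\kappa(\lambda)$ exactly, and compute a vector $\tilde g$ with $\|\tilde g-g(\lambda)\|\le\eta W$.*

**Proof** For each cluster, store $\sum w_if(P_i)$ and two structures (C), one for its raising moves and one for its lowering moves. A move $j$ of $P_i$ is represented by the point $(P_i,c_j)\in\mathbb R^{d+1}$ with the vector weight $(b_jf(P_i),\,b_jc_j)$.

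For $P_i\neq P_0$, the condition $\langle v_j,\lambda\rangle\ge c_j$ is equivalent to

$$\pm\langle\lambda,P_i-P_0\rangle\ge0,\qquad\langle\lambda,P_i-P_0\rangle^2\ge c_j^2\|P_i-P_0\|^2,\tag{6}$$

with the plus sign for raising moves. These are two inequalities of degree at most four in $(P_i,c_j)$. For unit cost the last coordinate is omitted.

Partition the points by Lemma 4.2 with $Q=P_0$. Let $x_i$ be the weights belonging to $y(\lambda)$. In each selected cluster, two range queries give its exact contribution to $\kappa(\lambda)$ and the exact sum $\sum x_if(P_i)$. Multiplying this sum by $E(P_0)$ gives $\sum x_iu_i$ with error at most $\eta\sum x_i$.

The single points and $P_0$ are treated directly. A stored point at $P_0$ is necessarily among the single points, so it can be omitted, and $W$ and $C$ can be corrected accordingly. The errors add up to at most $\eta W$. The resource bounds follow from (C) and Lemmas 4.2 and 4.3. □

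### 4.2 A query algorithm

We apply the classical method of centres of gravity to $F$ and then combine the vectors $y(\lambda)$ that were met. This way of recovering a primal solution is an instance of the accuracy certificates of Nemirovski, Onn and Rothblum [16].

If $W=0$, then $y=0$ is optimal. If $C=0$, then all $y\in Y$ have cost zero, and we may replace $C$ by $1$. So assume $W,C>0$, and put

$$M=\frac{4C}{\varepsilon W},\qquad\Lambda=[-M,M]^d .$$

Let $N$ now be the least integer with $(2/3)^N<\eta^d$. Thus $N=O(\log(1/\varepsilon))$.

**Algorithm 2** Answering a query

1. Set $K_1=\Lambda$. For $h=1,\dots,N$ do the following.
   - Let $\lambda_h$ be the centroid of $K_h$.
   - By Lemma 4.4, compute $\kappa_h=\kappa(\lambda_h)$ and an approximation $\tilde g_h$ of $g(\lambda_h)$.
   - If $\tilde g_h=0$, leave the loop. Otherwise set $K_{h+1}=\{\lambda\in K_h:\langle\tilde g_h,\lambda-\lambda_h\rangle\le0\}$.
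2. Find $\theta\ge0$ with $\sum_h\theta_h=1$ that minimizes $\sum_h\theta_h\kappa_h+M\|\sum_h\theta_h\tilde g_h\|_1$. Call the minimum $\mu$.
3. If $\mu>2C$, report infeasibility. Otherwise return $y=\sum_h\theta_h\,y(\lambda_h)$.

**Lemma 4.5.** *Algorithm 2 gives an $\varepsilon$-answer, using at most $N$ evaluations by Lemma 4.4 and $\tilde O(1)$ further time.*

**Proof** We first show that

$$\mu\le\mathrm{OPT}+\varepsilon C.\tag{7}$$

We may assume that (1) is feasible. Let $\ell_h(\lambda)=\langle\tilde g_h,\lambda\rangle-\kappa_h$. By (3) and (5),

$$\ell_h(\lambda_h)\ge-\mathrm{OPT}-\eta\sqrt d\,MW,\qquad\|\tilde g_h\|\le2W.$$

Fix $\lambda\in\Lambda$, and consider the cube $\Lambda'=\lambda+\eta(\Lambda-\lambda)\subseteq\Lambda$. There are $\lambda'\in\Lambda'$ and $h$ with $\langle\tilde g_h,\lambda'-\lambda_h\rangle\ge0$. This is clear if some $\tilde g_h$ vanishes. Otherwise (E) gives $\operatorname{vol}K_{N+1}<\eta^d\operatorname{vol}\Lambda=\operatorname{vol}\Lambda'$, so some point of $\Lambda'$ has been cut off.

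Since $\|\lambda-\lambda'\|\le2\eta\sqrt d\,M$, we obtain

$$\ell_h(\lambda)\ge\ell_h(\lambda_h)-4\eta\sqrt d\,MW\ge-\mathrm{OPT}-5\eta\sqrt d\,MW=-\mathrm{OPT}-\varepsilon C.$$

By the minimax theorem, $\min_{\lambda\in\Lambda}\max_h\ell_h(\lambda)=-\mu$. This proves (7).

A feasible instance has $\mathrm{OPT}\le C$, so by (7) a report of infeasibility is correct. Now let $\mu\le2C$. The returned $y$ lies in $Y$, and

$$c(y)=\sum_h\theta_h\kappa_h\le\mu\le\mathrm{OPT}+\varepsilon C.$$

Moreover,

$$\Big\|\sum_h\theta_hg(\lambda_h)\Big\|\le\frac{2C}{M}+\eta W\le\varepsilon W.$$

The vector inside this norm differs from $R(y)$ by $\sum_h\theta_h(w_0+y_0(\lambda_h))v_0(\lambda_h)$, which has norm at most $w_0+y_0$. Hence $\|R(y)\|\le w_0+y_0+\varepsilon W$.

Each $K_h$ has at most $N+2d$ facets, so its centroid is found in $N^{O(1)}$ time by triangulation. In Step 2, write $\sum_h\theta_h\tilde g_h$ as a difference of two nonnegative vectors. This gives a linear program in standard form with $d+1$ equations. Enumerating its bases yields, in $N^{O(1)}$ time, an optimum with at most $d+1$ nonzero $\theta_h$. The corresponding pairs $(\theta_h,\lambda_h)$ and the query form the required description of $y$. □

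Lemmas 4.4 and 4.5 together give our second main result.

**Theorem 4.6.** *Fix $d\ge2$ and $\delta>0$, and let $0<\varepsilon\le1/2$. Any $n$ points in $\mathbb R^d$, with their weights, bounds and cost coefficients, can be preprocessed in $\tilde O(n^{1+\delta})$ expected time into a structure of size $\tilde O(n)$. It gives an $\varepsilon$-answer to every query in time*

$$\tilde O\big(n^{1-1/(d+1)}\big)\ \text{ for general costs},\qquad\tilde O\big(n^{1-1/d}\big)\ \text{ for unit cost}.$$

**Corollary 4.7.** *For unit cost in the plane, $\varepsilon$-answers to $q$ queries can be computed in expected time $\tilde O(n^{2/3}q^{2/3}+n^{1+\delta}+q)$, including preprocessing. In particular, prescribing each of the $n$ demand points in turn takes $\tilde O(n^{4/3})$ expected time.*

**Proof** For $c_j=1$, the set defined by (6) is $\{P_0\}$, a ray, or a convex wedge. The first contains no point of a selected cluster, and the other two are intersections of at most three halfplanes. We may therefore replace (C) by (D).

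For a cluster of size $s$ take $m=s\min(\xi,s)$, where $1\le\xi\le n$. Preprocessing then takes $\tilde O(n^{1+\delta}+n\xi)$ time, and a query takes $\tilde O(\sqrt{n/\xi})$ time. Choose $\xi$ as the point of $[1,n]$ nearest to $(q^2/n)^{1/3}$. □

### 4.3 Remarks on exact queries and on the exponents

We first show that the error in Theorem 4.6 cannot be dropped. The proof uses field degrees, as does Bajaj's treatment of the classical problem [2]. We model a query algorithm by a finite computation tree with the operations $+,-,\times,\div,\sqrt{\ }$ and sign tests. The tree may use arbitrary real constants, which accounts for unlimited preprocessing.

**Proposition 4.8.** *Take any $n\ge2$ distinct points in the plane with weights fixed at $1$, and let $w_0=0$, $\overline w_0=n$, $c_0=1$. Every such tree that computes $\mathrm{OPT}$ from the coordinates of $P_0$ has a path with at least $n-1$ square roots.*

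**Proof** Let $d_i=\|P_i-P_0\|$. Away from the stored points we have $\mathrm{OPT}=\|\sum_iu_i\|$, so

$$\mathrm{OPT}^2=n+\sum_{i<j}\frac{2\langle P_i-P_0,P_j-P_0\rangle}{d_i^2d_j^2}\,d_id_j.\tag{8}$$

The inputs that follow a given path form a semialgebraic set. Hence some path is followed on an open disc avoiding all $P_i$. After shrinking the disc, each radicand on the path is positive or identically zero, and all computed values are analytic. We work in the field of fractions of the real analytic functions on this disc.

Let $\mathbb K$ be the field of real rational functions of $P_0$. If the path has $s$ square roots, its output lies in an extension of $\mathbb K$ of degree at most $2^s$.

The polynomials $d_i^2$ are irreducible over $\mathbb R$ and pairwise nonproportional, so no nonempty product of distinct ones is a square. Therefore $\mathbb K(d_1,\dots,d_n)$ is a Galois extension whose group consists of all $2^n$ sign changes. The products over subsets of the $d_i$ form a basis of it.

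In (8), every $d_id_j$ has a nonzero coefficient. Thus only the identity and the change of all signs fix $\mathrm{OPT}^2$. Its degree over $\mathbb K$ is $2^{n-1}$, and so $s\ge n-1$. □

The exponents in Theorem 4.6 are those of the standard linear-space structures for halfspace range counting in $\mathbb R^{d+1}$ and $\mathbb R^d$ [12]. We now give a reduction in the opposite direction.

Consider points $(p_i,z_i)\in\mathbb Z^d\times\mathbb Z$, $i=1,\dots,n$, with entries at most $U\ge2$ in absolute value. A *counting query* consists of $a\in\mathbb Q^d\setminus\{0\}$ and $b\in\mathbb Q$, written with a common denominator $1\le\Delta\le U$ and numerators at most $U$ in absolute value. It asks for the number of $i$ with $z_i\le\langle a,p_i\rangle+b$. If all $z_i$ vanish, this is halfspace counting in $\mathbb R^d$.

**Theorem 4.9.** *From these points one can construct two sets of $n+1$ weighted points in $\mathbb R^d$ such that every counting query is solved by two $\varepsilon$-answers and $O(\log n)$ further operations. Here $\log(1/\varepsilon)=O(\log(nU))$. If all $z_i$ vanish, both sets have unit cost.*

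**Proof** Write *poly* for quantities bounded by $(nU)^{O(1)}$ independently of a small number $\sigma>0$, which is chosen last.

*The stored points.* Let $e$ be a unit vector parallel to $(1,U+1,\dots,(U+1)^{d-1})$. The two sets correspond to the two signs of $e$. Choose distinct points $P_i$ within distance $\sigma^2$ of $\sigma p_i$. Give them weight $0$, bounds $[0,1]$ and price $c_i=1+\sigma z_i$. Add the point $P_{n+1}=-He$, with its weight fixed at $H=\sigma^{-2}$.

*The query.* The nonzero integer vector $\Delta a$ has entries at most $U$ in absolute value, so it is neither orthogonal nor parallel to $e$. Use the set for which $\langle a,e\rangle>0$, and put

$$e_\perp=e-\frac{\langle a,e\rangle}{\|a\|^2}\,a,\qquad\gamma=\|e_\perp\|,\qquad\rho=\frac{\langle a,e\rangle}{\gamma\|a\|^2}.$$

The squares of $\gamma$ and $\rho$ are positive fractions with numerators and denominators at most $U^{O(1)}$. Hence both numbers lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. Submit the query

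$$P_0=-\rho\,e_\perp/\gamma,\qquad w_0=0,\qquad\overline w_0=H+n,\qquad c_0=(1+\sigma b)/\gamma .$$

*The optimal value.* At $P=0$, the function $P\mapsto\langle e,u(P_0,P)\rangle$ has value $\gamma$ and gradient $(e-e_\perp)/\rho=\gamma a$. Its second derivatives are $O(\rho^{-2})$ for $\|P\|\le\rho/2$. The unit vector $e'=-u_{n+1}$ differs from $e$ by $O(\rho/H)$. With $t_i=\langle a,p_i\rangle+b-z_i$, Taylor's formula therefore gives

$$c_0\langle e',u_i\rangle-c_i=\sigma t_i+O(\sigma^2\,\mathrm{poly}).$$

For $\|s\|\le n\le H/2$ we have $0\le\|He'-s\|-(H-\langle e',s\rangle)\le n^2/H$. Putting $\Phi(b)=\sum_it_i^+$, we obtain

$$\mathrm{OPT}=\min_{x\in[0,1]^n}\Big(\sum_{i=1}^nc_ix_i+c_0\Big\|He'-\sum_{i=1}^nx_iu_i\Big\|\Big)=c_0H-\sigma\Phi(b)+O(\sigma^2\,\mathrm{poly}).$$

*The count.* The instance is feasible, so an $\varepsilon$-answer is a vector $y$. Since $\|R(y)\|\le\overline w_0$, raising $y_0$ by at most $\varepsilon W$ makes it feasible. Thus

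$$\mathrm{OPT}-c_0\varepsilon W\le c(y)\le\mathrm{OPT}+\varepsilon C.$$

We have $W,C\le\sigma^{-2}\,\mathrm{poly}$. For $\varepsilon=\sigma^4$, the number $(c_0H-c(y))/\sigma$ therefore equals $\Phi(b)$ up to $O(\sigma\,\mathrm{poly})$. A second query gives $\Phi(b+1/\Delta)$ in the same way.

All $t_i$ are multiples of $1/\Delta$, so the required count is $\Delta\,(\Phi(b+1/\Delta)-\Phi(b))$. If $1/\sigma$ is a sufficiently large fixed power of $nU$, the total error is below $1/2$. A binary search in $\{0,\dots,n\}$ then finds the count. □

Consequently, any smaller query exponent in Theorem 4.6 would also hold for these counting queries on polynomially bounded inputs. This is a reduction and not an unconditional lower bound. It uses the freedom to choose $c_0$ in a query.

## 5 Conclusion

In fixed dimension and in the real-number model, the inverse Fermat-Weber problem with arbitrary nonnegative cost coefficients can be solved exactly in linear time, even when the prescribed point is a demand point. For exact planar queries, preprocessing cannot reduce the worst-case number of square roots below $n-1$. If a small additive error is accepted, preprocessing gives sublinear query time, with only polylogarithmic dependence on the precision. It remains open whether such query times can be reached with exact feasibility and a relative error in the cost.
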